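# Why Uniform Tie-Breaking Has Exactly Two Compatible Tie Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolving ties by a fair coin turns Davidson comparisons into binary preferences, whose log-odds need not be differences of scores. A recent theorem shows that such scores exist for all rewards exactly when the tie strength is 0 or 1, and determines the sign of the discrepancy on every strictly ordered triangle. The known arguments factor a polynomial in three variables or compute a second derivative. We prove the full theorem without either calculation. The product of the odds around a triangle is a ratio of two monic cubics in the tie strength. These cubics agree at 0 and 1, so one coefficient determines their difference. The same observation gives the tight bound for ordered cycles without calculus, and limits the number of compatible tie strengths on a cycle with arbitrary reward order.

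## 1 Introduction

Direct preference optimization (DPO) models binary log-odds as differences of response scores (Rafailov et al., 2023), following Bradley & Terry (1952). When annotations contain ties, a simple way to obtain binary labels is to toss a fair coin for each tie. Anonymous (2026, Theorem 1) determines when this preserves score structure under the Davidson model with tie strength ν. The log-odds are linear in the reward gap at ν = 0 and ν = 1. At every other value, each triangle with distinct rewards has a nonzero cycle sum, whose sign in reward order is that of 1 − ν.

We give a simpler proof by holding the rewards fixed and treating ν as the variable. The condition that a triangle closes is then a quadratic equation. Its two roots are the two linear cases, which can be seen on a single pair. All that remains is the sign of the leading coefficient, and this is the inequality $\sinh(a+b)>\sinh a+\sinh b$ for $a,b>0$.

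This note makes three contributions:

(1) **A proof by counting roots.** We prove the complete compatibility theorem, including the strict residual sign, from one coefficient of a quadratic (Section 4).

(2) **Tight bounds without calculus.** We recover the fixed-span extremum of Anonymous (2026, Theorem 2) from the same formula (Section 5.1).

(3) **Cycles in any reward order.** We classify all four-cycles and show that five is the shortest length at which further isolated compatible tie strengths occur (Section 5.2).

Section 2 reviews the existing arguments, and Section 3 fixes notation. The proof of the main theorem is contained entirely in Section 4.1. Appendix A proves the two consequences.

## 2 Related Work

**Scores and the product rule.** Bradley–Terry (BT) probabilities have equal products in the two directions around a triangle. Hamilton et al. (2023, Section 2.1) survey this condition as Good's transitivity of odds, the product rule of Luce and Suppes, and Kolmogorov's reversibility criterion. Its logarithmic form underlies HodgeRank (Jiang et al., 2011), and Xing (2026) applies it to attention-limited comparisons. Our two cubics are these classical products with their common normalization removed.

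**Expected scores with ties.** Davidson (1970) introduced the tie model used here. Szczecinski & Djebbi (2020) derive its expected score, which equals the tie-broken win probability. They also identify the two logistic cases, corresponding to ν = 0 and ν = 1. Szczecinski (2026) studies logistic approximations at other parameter values. The two exact cases are the starting point of our proof, and we verify them below.

**The compatibility boundary.** Theorems 1 and 2 below are due to Anonymous (2026), whose Appendix A contains the only earlier proofs we know. It offers two routes to the triangle sign. The first subtracts and factors two triple products (their Equation (12)). The second computes the second derivative of the link and uses strict concavity or convexity (their Equation (13)). The second route also supplies their tight bound, through Jensen's inequality.

**What this note adds.** In both routes, the special values 0 and 1 emerge as factors at the end of a calculation. We use them at the start, where the factor theorem makes that calculation unnecessary. Determining a polynomial from its evident roots is a standard device. The contribution is to apply it in the tie strength.

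## 3 Davidson Comparisons and Cycle Sums

Each response $u$ has a real reward $r_u$, and all pairs share a tie strength $\nu\ge0$. For the gap $d=r_u-r_v$, the Davidson probabilities of a win, a loss, and a tie for $u$ are proportional to

$$e^{d},\qquad 1,\qquad 2\nu e^{d/2}. \tag{1}$$

Uniform tie-breaking transfers half of the tie probability to each response. Write $q_\nu(d)$ for the resulting win probability and $h_\nu(d)=\log\{q_\nu(d)/(1-q_\nu(d))\}$ for its log-odds.

A *global score* on a comparison graph is a vector $s$ with $h_\nu(r_u-r_v)=s_u-s_v$ on every edge. Score differences telescope, so a global score forces the log-odds to sum to zero around each cycle. We call this sum the *residual*, and say that the cycle *closes* when it is zero.

## 4 The Compatibility Boundary from Two Roots

### 4.1 Statement and Proof

**Theorem 1** (Compatibility boundary; Anonymous, 2026)**.** *For $d\in\mathbb R$ and $\nu\ge0$,*

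$$q_\nu(d)=\frac{e^d+\nu e^{d/2}}{e^d+1+2\nu e^{d/2}},\qquad h_\nu(d)=\log\frac{\nu+e^{d/2}}{\nu+e^{-d/2}}. \tag{2}$$

*(a) The link $h_\nu$ is a positive multiple of the identity exactly when $\nu\in\{0,1\}$, with $h_0(d)=d$ and $h_1(d)=d/2$.*

*(b) Given rewards $r_i>r_j>r_k$, put $x=r_i-r_j$ and $y=r_j-r_k$. The residual*

$$\Delta_\nu(x,y)=h_\nu(x)+h_\nu(y)-h_\nu(x+y)$$

*is positive for $0<\nu<1$, zero for $\nu\in\{0,1\}$, and negative for $\nu>1$. In particular, for $\nu\notin\{0,1\}$, no graph containing such a triangle has a global score.*

*Proof.* Splitting the tie weight in (1) leaves weights $e^d+\nu e^{d/2}$ and $1+\nu e^{d/2}$, which gives (2). Hence $h_\nu$ is odd and $h_0(d)=d$. Also $h_1(d)=d/2$, because $1+e^{d/2}=e^{d/2}(1+e^{-d/2})$.

Put $a=x/2$ and $b=y/2$. By (2),

$$e^{\Delta_\nu(x,y)}=\frac{(\nu+e^{a})(\nu+e^{b})(\nu+e^{-a-b})}{(\nu+e^{-a})(\nu+e^{-b})(\nu+e^{a+b})}=:\frac{P(\nu)}{Q(\nu)}. \tag{3}$$

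The numerator $P$ and denominator $Q$ are monic cubics, so $P-Q$ has degree at most two. It vanishes at 0 and 1, because $h_0$ and $h_1$ are linear. Therefore

$$\boxed{P(\nu)-Q(\nu)=K\,\nu(1-\nu)} \tag{4}$$

for some $K$ independent of ν. In each cubic, the coefficient of $\nu^2$ is the sum of its three exponentials, so

$$K=2\{\sinh(a+b)-\sinh a-\sinh b\}. \tag{5}$$

This is positive, since $\sinh(a+b)=\sinh a\cosh b+\cosh a\sinh b$ and $a,b>0$. As $Q(\nu)>0$, the residual has the sign of $\nu(1-\nu)$, which proves (b). A linear link has zero residual, so (b) also gives the remaining direction of (a). ∎

### 4.2 Comparison with the Earlier Arguments

With $A=e^{x/2}$ and $B=e^{y/2}$, the algebraic proof of Anonymous (2026) rests on the identity

$$
\begin{aligned}
&(A+\nu)(B+\nu)(1+\nu AB)-(1+\nu A)(1+\nu B)(AB+\nu)\\
&\qquad=\nu(1-\nu)(A-1)(B-1)(AB-1).
\end{aligned}
$$

Obtaining it by direct subtraction means expanding sixteen terms, collecting them, and finding five factors. Their analytic argument instead differentiates twice and simplifies to

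$$h_\nu''(d)=\frac{\nu(\nu^2-1)\sinh(d/2)}{2\{1+\nu^2+2\nu\cosh(d/2)\}^2},$$

and then passes from curvature to strict subadditivity or superadditivity.

The proof in Section 4.1 uses neither display. Equations (4) and (5) are equivalent to the first, so the gain lies in the derivation. Of the four coefficients of $P-Q$, the leading one cancels, one is read off as a sum, and the other two are forced by the known roots. The coefficient $K$ never has to be factored. The argument also explains why there are exactly two compatible values: a nonzero quadratic has no third root.

## 5 Consequences for Longer Cycles

The triangle formula controls the size of the residual on ordered cycles. The root count applies to cycles in any order. Neither result is needed for Theorem 1.

### 5.1 Balanced Gaps Maximize the Residual

**Theorem 2** (Ordered-cycle extremum; Anonymous, 2026)**.** *Let $k\ge2$, let $d_1,\dots,d_k>0$ have sum $S$, and put $R=\sum_i h_\nu(d_i)-h_\nu(S)$. If $\nu\in\{0,1\}$, then $R=0$. For all other $\nu>0$,*

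$$\operatorname{sign}R=\operatorname{sign}(1-\nu),\qquad 0<|R|\le|k\,h_\nu(S/k)-h_\nu(S)|, \tag{6}$$

*and the upper bound is attained exactly when all the $d_i$ are equal.*

*Suppose also that a connected graph with edge weights $w_e>0$ has a single cycle $\mathcal C$, whose successive gaps are $d_1,\dots,d_k,-S$. Then*

$$\min_s\sum_{e=(u,v)}w_e\{h_\nu(r_u-r_v)-(s_u-s_v)\}^2=\frac{R^2}{\sum_{e\in\mathcal C}w_e^{-1}}. \tag{7}$$

*With $\nu\notin\{0,1\}$, $k$, $S$, and the weights fixed, equal gaps are therefore the unique maximizer of this error.*

*Proof sketch.* Equations (3) and (4) give $e^{\Delta_\nu}-1=\nu(1-\nu)K/Q(\nu)$. Moving two gaps closer together at a fixed sum increases $K$ and decreases $Q(\nu)$, so it increases $|\Delta_\nu|$. An ordered cycle splits into triangles with residuals of the same sign, and finitely many such moves equalize its gaps. Appendix A gives the complete proof.

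### 5.2 Cycles in Arbitrary Reward Order

Anonymous (2026, Appendix A) notes that cancellation can occur on longer cycles whose gaps are not ordered. Counting roots limits how often this happens. Here the rewards stay fixed as ν varies, whereas that paper's identification results hold the observed log-odds fixed.

**Theorem 3** (Compatible tie strengths on a fixed cycle)**.** *Consider a cycle of length $L\ge3$ with signed reward gaps $g_1,\dots,g_L$, which sum to zero.*

*(a) If the multiset of gaps is unchanged by negation, the cycle closes for every $\nu\ge0$.*

*(b) Otherwise, it closes at 0, at 1, and at no more than $2\lfloor(L-3)/2\rfloor$ further tie strengths. These occur in pairs $\{\nu,1/\nu\}$.*

*In particular, for $\nu\notin\{0,1\}$, a four-cycle closes exactly when its gaps are $x,-x,y,-y$ in some order, for some real $x,y$. For $L=5$, the bound in (b) is attained.*

*Proof sketch.* The two products in (3) become monic polynomials of degree $L$. They coincide exactly in case (a). Otherwise their difference has at most $L-3$ roots besides 0 and 1, and the identity $h_\nu(d)+h_{1/\nu}(d)=d$ pairs the positive ones. Appendix A gives the complete proof and the five-cycle.

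## 6 Conclusion

On a fixed triangle with distinct rewards, compatibility after uniform tie-breaking is a quadratic condition on the tie strength. The two logistic cases of the Davidson model exhaust its roots, and one coefficient gives the residual sign everywhere else. This proves the compatibility theorem in full. The same pair of polynomials yields the balanced-gap extremum and bounds the exceptional tie strengths on longer cycles.

## References

Anonymous. When uniform tie-breaking preserves global score structure. Manuscript under double-blind review for ICLR 2027, 2026.

Ralph Allan Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39(3/4):324–345, 1952.

Roger R. Davidson. On extending the Bradley–Terry model to accommodate ties in paired comparison experiments. *Journal of the American Statistical Association*, 65(329):317–328, 1970.

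Ian Hamilton, Nicholas Tawn, and David Firth. The many routes to the ubiquitous Bradley–Terry model. arXiv:2312.13619, 2023.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

Xiaoye Jiang, Lek-Heng Lim, Yuan Yao, and Yinyu Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127(1):203–244, 2011.

Rafael Rafailov, Archit Sharma, Eric Mitchell, Christopher D. Manning, Stefano Ermon, and Chelsea Finn. Direct preference optimization: Your language model is secretly a reward model. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

Leszek Szczecinski. New insights into Elo algorithm for practitioners and statisticians. arXiv:2604.03840, 2026.

Leszek Szczecinski and Aymen Djebbi. Understanding draws in Elo rating algorithm. *Journal of Quantitative Analysis in Sports*, 16(3):211–220, 2020. Preprint version: arXiv:1910.06081.

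Wenqian Xing. Attention-limited reward learning: Information-theoretic limits of human comparisons. arXiv:2607.04590, 2026.

## A Proofs for Longer Cycles

**Proof of Theorem 2.** Linearity gives $R=0$ at $\nu\in\{0,1\}$. For the sign and the bound, fix any other $\nu>0$.

*Two gaps.* Fix $T=x+y$ and let $\delta=|x-y|\in[0,T)$. The quantities in (3) and (5) are

$$K=2\sinh(T/2)-4\sinh(T/4)\cosh(\delta/4),$$

$$Q(\nu)=(\nu+e^{T/2})\{\nu^2+2\nu e^{-T/4}\cosh(\delta/4)+e^{-T/2}\}.$$

Both are positive. As δ grows, $K$ strictly decreases and $Q(\nu)$ increases. Since $\Delta_\nu=\log\{1+\nu(1-\nu)K/Q(\nu)\}$, the magnitude $|\Delta_\nu|$ is strictly decreasing in δ.

*Any number of gaps.* Regard $R$ as a symmetric function of the gaps, equal to zero for a single gap. Its definition gives

$$R(d_1,\dots,d_k)=\Delta_\nu(d_1,d_2)+R(d_1+d_2,d_3,\dots,d_k). \tag{8}$$

By Theorem 1 and induction, $R$ has the sign of $1-\nu$ for $k\ge2$. In particular, the magnitudes of the two terms in (8) add.

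We now use the classical smoothing step from the proof of the arithmetic–geometric mean inequality (Hardy et al., 1952, Chapter II). Put $\mu=S/k$. If the gaps are not all equal, relabel them so that $d_1<\mu<d_2$, and replace this pair by $\mu$ and $d_1+d_2-\mu$. The new gaps have the same sum and lie strictly between the old ones. Thus the first term in (8) strictly grows in magnitude, and the second is unchanged. Each step increases the number of gaps equal to μ, so the process ends at $(\mu,\dots,\mu)$. This proves (6) and its equality case.

*Projection error.* This step is the Cauchy–Schwarz argument of Anonymous (2026), included for completeness. It holds for every $\nu\ge0$. Since $h_\nu$ is odd, we may orient the edges of $\mathcal C$ along the cycle. Write $\varepsilon_e=h_\nu(r_u-r_v)-(s_u-s_v)$ and $H=\sum_{e\in\mathcal C}w_e^{-1}$. Every $s$ satisfies $\sum_{e\in\mathcal C}\varepsilon_e=R$, so

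$$R^2\le H\sum_e w_e\varepsilon_e^2.$$

Equality holds for the errors $\varepsilon_e=R/(Hw_e)$ on $\mathcal C$ and $\varepsilon_e=0$ elsewhere. To realize these errors, delete one cycle edge and solve for $s$ along the remaining tree. The cycle sum then forces the prescribed error on the deleted edge. This proves (7), and the last assertion follows from (6). ∎

**Proof of Theorem 3.** Write $\Gamma(\nu)=\sum_i h_\nu(g_i)$. By (2),

$$e^{\Gamma(\nu)}=\frac{P(\nu)}{Q(\nu)},\qquad P(\nu)=\prod_{i=1}^L(\nu+e^{g_i/2}),\qquad Q(\nu)=\prod_{i=1}^L(\nu+e^{-g_i/2}).$$

These monic polynomials are identical exactly when they have the same multiset of roots, that is, when the multiset of gaps is unchanged by negation. This proves (a).

Otherwise $P-Q$ is nonzero and has degree at most $L-1$. It vanishes at 0 and 1 by linearity of $h_0$ and $h_1$, so it has at most $L-3$ other roots. For $\nu>0$ and $A=e^{d/2}$,

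$$e^{h_\nu(d)}=A\,\frac{\nu+A}{1+\nu A},\qquad e^{h_{1/\nu}(d)}=A\,\frac{1+\nu A}{\nu+A}.$$

Thus $h_\nu(d)+h_{1/\nu}(d)=d$, and summing around the cycle gives $\Gamma(1/\nu)=-\Gamma(\nu)$. The positive roots other than 1 therefore form reciprocal pairs. Their number is even and at most $L-3$, which proves (b). For $L=4$ there are none, which gives the four-cycle classification.

For $L=5$, take the successive rewards $2\log36,\ 2\log18,\ 2\log9,\ 0,\ 2\log6$. The numbers $e^{g_i/2}$ are $2,2,9,\tfrac16,\tfrac16$, so

$$P(\nu)=\nu^5+\tfrac{40}{3}\nu^4+\tfrac{1597}{36}\nu^3+\tfrac{1789}{36}\nu^2+\tfrac{118}{9}\nu+1.$$

Their product is 1, so $Q(\nu)=\nu^5P(1/\nu)$ has the same coefficients in reverse order. Hence

$$P(\nu)-Q(\nu)=\tfrac29\,\nu(\nu-1)(\nu^2-23\nu+1).$$

This cycle closes exactly at $0$, $1$, and the two positive values $(23\pm5\sqrt{21})/2$. ∎
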